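# Optimal dividend payout with drawdown constraint and finitely many revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much value is lost in the Brownian dividend problem with a drawdown constraint when the payout rate may be changed at most $N$ times. We assume a drawdown proportion $b\in(0,1]$ and a finite ceiling on the rate, large enough that always paying at the ceiling is not optimal. For $b<1$, no right-continuous strategy is optimal. We prove that $N^2$ times the loss converges to a constant, which is positive for $b<1$. The constant is the value of a budget allocation problem, and it is explicit when the historical maximum rate starts at the ceiling. If only increases of the historical maximum are counted, the same law holds with a constant given by one integral. Consequently, the regime switching approximation of Guan, Fan and Xu with $n$ levels has an error of exact order $n^{-2}$, and no choice of the levels improves this order.

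**Keywords.** Optimal dividend payout; drawdown constraint; finitely many switches; asymptotic lower bound; local time; quantization.

**Mathematics Subject Classification.** 93E20; 91G50; 35R35; 60J55.

## 1 Introduction

A company that pays dividends has to weigh the income of its shareholders against the risk of ruin. Since De Finetti [9], this has been studied as the problem of maximizing the expected discounted dividends paid before ruin. For a Brownian surplus and a bounded payout rate, Jeanblanc-Picqué and Shiryaev [16] and Asmussen and Taksar [6] showed that one should pay the maximal rate above a threshold and nothing below it. Actual dividends are much steadier: they are cut reluctantly and revised rarely (Lintner [17]).

The reluctance to cut has been modeled by ratcheting and drawdown constraints, following the consumption model of Dybvig [11]. Angoshtari, Bayraktar and Young [5] treated power utility. Albrecher, Bäuerle and Bladt [4] allowed a single increase of the rate. Albrecher, Azcue and Muler [1, 2, 3] studied ratcheting and drawdown by viscosity solutions, and Guan and Xu [15] solved the Brownian ratcheting problem by PDE methods. Guan, Fan and Xu [14] extended the PDE approach to the drawdown constraint. They obtained the value function as the limit of regime switching systems with $n$ levels, and derived a feedback rule governed by two free boundaries. Convergence of finite-level approximations is proved in [1, 2, 14, 15]. We are not aware of a sharp rate or a lower bound.

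In this paper we determine the cost of revising rarely. This shows how far the feedback rule and the approximation of [14] can be improved. Under assumption (2.1) below, we prove three results.

1. For $b<1$, the feedback rule cannot be replaced by an optimal right-continuous strategy (Proposition 2.3).
2. The best strategy with at most $N$ revisions loses $(\Lambda+o(1))N^{-2}$, where $\Lambda>0$ if $b<1$ (Theorems 3.1 and 3.2).
3. The regime switching approximation is of second order, and neither a nonuniform nor an adaptive choice of levels gives a higher order (Theorems 4.1 and 4.2).

On the technical side, the two free boundaries compete for the revisions. At the lower boundary, instantaneous switching must be replaced by a hysteresis band, and the loss is measured by a local time. At the upper boundary, the historical maximum must be replaced by a staircase, and the loss is a quantization error. The bound $N$ holds on every path, so revisions must be spent without knowing how many will be needed later. This determines the constant. We assume neither monotonicity nor smoothness of the upper boundary.

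Some ingredients come from earlier work. The cubic relation between the width of a hysteresis band and its cost goes back to Dixit [10]; see Dalang and Vinckenbosch [8] for an exactly solved problem with costly drift switching. Proving pathwise lower bounds by freezing coefficients on short intervals follows Cai, Rosenbaum and Tankov [7]; see also Fukasawa [12]. We use the quantization theorem of Zador, Bucklew and Wise as stated by Graf and Luschgy [13].

Section 2 formulates the model. Section 3 limits all revisions, first in the boundary case and then in general. Section 4 limits only the increases of the historical maximum and treats the regime switching approximation. Section 5 compares our results with earlier ones. The proofs are in the appendices.

## 2 Model formulation

Let $W$ be a Brownian motion with its augmented filtration $(\mathcal F_t)$. Under a payout rate $C$, the surplus and the ruin time are
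$$dX_t=(\mu-C_t)\,dt+\sigma\,dW_t,\qquad \tau=\inf\{t:X_t\le0\}.$$
Let $X_0=x$, and let $c\in[0,\bar c]$ be the initial historical maximum. As in [14], a strategy $C$ is *admissible* if it is adapted, right-continuous with left limits, and satisfies $b\,(c\vee\sup_{s\le t}C_s)\le C_t\le\bar c$ until ruin. The value function $V(x,c)$ is the supremum of the payoff $\mathbb E\int_0^\tau e^{-rt}C_t\,dt$ over admissible strategies. Throughout, $\sigma,r>0$ and
$$0<b\le1,\qquad 0<\bar c<\infty,\qquad 2\mu\bar c>\sigma^2r. \tag{2.1}$$
If the last inequality fails, the constant rate $\bar c$ is optimal [14, Theorem 3.4].

**Definition 2.1.** A *plan* is a pair $(C,M)$ with $bM\le C\le M\le\bar c$. Here $C$ is progressively measurable, and $M$ is an adapted, non-decreasing, right-continuous step process with $M_{0-}=c$. A jump of $M$ after time $0$ is a *raise*. If $C$ is also a right-continuous step process, a jump of $(C,M)$ after time $0$ is a *revision*. We write $V_N$ and $V_N^\uparrow$ for the suprema of the payoff over plans with at most $N$ revisions and at most $N$ raises, respectively.

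Equivalently, $V_N$ is the supremum over admissible step strategies with at most $N$ jumps.

Put $g=V(\cdot,\bar c)$ and
$$\mathcal Lv=\tfrac12\sigma^2v_{xx}+\mu v_x-rv,\qquad \mathcal Tv=\max_{b\le d\le1}d(1-v_x),\qquad \mathfrak M(x,c)=\max\{s:V(x,s)=V(x,c)\}.$$
We use the following results of [14] (Lemma 3.2, Theorems 3.5 and 3.9, Propositions 3.6–3.8, Lemma D.1).

**Proposition 2.2 (Guan, Fan and Xu).**

1. $V$ and $V_x\ge0$ are bounded and continuous, $V(0,c)=0$, and $V$ is non-increasing and Lipschitz in $c$. Each $V(\cdot,c)$ lies in $W^2_{p,\rm loc}$ and satisfies $\mathcal LV+c\mathcal TV\le0$ a.e. The function $g$ is strictly concave.
2. $\mathfrak M(\cdot,c)$ is non-decreasing and right-continuous on $(0,\infty)$. If $s=\mathfrak M(x,c)$, then $V(\cdot,s)$ solves $\mathcal Lv+s\mathcal Tv=0$ on $(0,x)$ and equals $V(\cdot,c)$ on $[x,\infty)$.
3. There are continuous functions $0<\mathscr Y<\mathscr X$ on $[0,\bar c]$, the converting and switching boundaries. We have $V_x(x,c)>1$ exactly when $x<\mathscr Y(c)$. For $c<\bar c$, $\mathfrak M(x,c)=c$ if $x<\mathscr X(c)$, and $\mathfrak M(x,c)>c$ if $x>\mathscr X(c)$.

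Fix an initial state $(x_0,c_0)$ with $x_0>0$, and set
$$k(z)=\mathfrak M(z,c_0),\qquad \ell(z)=1-V_x(z,c_0),\qquad m_0=\mathscr X(c_0),\qquad m_1=\max_{[c_0,\bar c]}\mathscr X .$$
Then $k=c_0$ below $m_0$, $k<\bar c$ on $[m_0,m_1)$, and $k=\bar c$ on $[m_1,\infty)$. With $\bar X_t=\max_{s\le t}X_s$, the feedback rule of [14] is
$$M^*_t=k(\bar X_t),\qquad C^*_t=\big(b+(1-b)1_{\{X_t\ge\mathscr Y(M_t^*)\}}\big)M^*_t .$$
Let $\mathbb P^*$ be the law of the surplus under this rule. It exists and is unique by Girsanov's theorem.

**Proposition 2.3.** *If $b<1$, no admissible strategy attains $V(x_0,c_0)$.*

The proof is given in Appendix B. Thus $C^*$, which is called admissible in [14], is optimal only after the class is enlarged to progressively measurable rates. The value is unaffected. Indeed, Appendices B and D show that the function with the properties in Proposition 2.2 dominates all admissible payoffs and is approached by step strategies.

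## 3 Finitely many revisions

### 3.1 The boundary case: $c_0=\bar c$

Let $y_0=\mathscr Y(\bar c)$ and
$$\gamma=\frac{\sqrt{(\mu-\bar c)^2+2\sigma^2r}+\mu-\bar c}{\sigma^2},\qquad \lambda_{1,2}=\frac{\sqrt{(\mu-b\bar c)^2+2\sigma^2r}\mp(\mu-b\bar c)}{\sigma^2}.$$
By [14, Lemma 3.2], $g''(y_0)=-\gamma$. Define
$$H(x)=\frac{e^{\lambda_1x}-e^{-\lambda_2x}}{e^{\lambda_1y_0}-e^{-\lambda_2y_0}}\ \ (x\le y_0),\qquad H(x)=e^{-\gamma(x-y_0)}\ \ (x\ge y_0),\qquad D=H'(y_0-)+\gamma .$$

**Theorem 3.1 (Loss in the boundary case).** *Under (2.1),*
$$\lim_{N\to\infty}N^2\big(V(x_0,\bar c)-V_N(x_0,\bar c)\big)=\frac{9(1-b)\bar c\,\gamma}{\sigma^2D^3}\,H(x_0).$$

The proof is given in Appendix E. No raise is possible here, so the proof uses only $g$. It therefore also covers $b=0$, the classical problem of [6, 16].

The benchmark parameters of [14] are $\mu=\bar c=\sigma=0.3$, $r=0.05$ and $b=0.5$. They give $y_0\approx1.064$ and $D\approx1.420$. At $x_0=y_0$ the limit is about $5.53$, against a value of about $5.05$.

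### 3.2 The non-boundary case

Let $L$ be the local time at the converting boundary,
$$L_t=\lim_{\varepsilon\to0}\frac{\sigma^2}{2\varepsilon}\int_0^t1_{\{|X_s-\mathscr Y(M^*_s)|<\varepsilon\}}\,ds .$$
Let $k'$ be the a.e. derivative of the monotone function $k$, and put
$$a(c)=(1-b)\,c\,|V_{xx}(\mathscr Y(c),c)|,\qquad \alpha=\Big(\frac{a}{24\sigma^2}\Big)^{1/3},\qquad \beta=\Big(\frac{\ell\,k'}{12\sigma^2}\Big)^{1/3}.$$
We measure the demand for revisions by the **revision clock** $G$ and its discounted version $\Gamma$:
$$dG_t=\alpha(M^*_t)\,dL_t+\beta(\bar X_t)\,d\bar X_t,\qquad \Gamma_t=\int_0^{t\wedge\tau}e^{-rs/3}\,dG_s. \tag{3.1}$$
Define
$$\Lambda=\inf\Big\{\mathbb E^*\!\int_0^\infty\rho_t^{-2}\,d\Gamma_t\ :\ \int_0^\infty\rho_t\,d\Gamma_t\le1\ \ \mathbb P^*\text{-a.s.}\Big\}, \tag{3.2}$$
where $\rho\ge0$ is predictable for the filtration of $X$.

**Theorem 3.2 (Loss with $N$ revisions).** *Under (2.1),*
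$$\lim_{N\to\infty}N^2\big(V(x_0,c_0)-V_N(x_0,c_0)\big)=\Lambda,$$
*and*
$$\mathbb E^*[\Gamma_\infty^3]\le\Lambda\le\Big(\int_0^\infty\mathbb P^*(\Gamma_\infty>u)^{1/3}du\Big)^3<\infty. \tag{3.3}$$
*If $b<1$, then $\Lambda>0$. Moreover, $V-V_N\le KN^{-2}$ with $K$ independent of the initial state.*

The proof is given in Appendices C and D.

In economic terms, a manager who makes $N\varrho$ revisions per unit of $G$ can switch between $bM$ and $M$ at distance $1/(2N\varrho\alpha)$ from the converting boundary. She can also raise $M$ whenever the maximal surplus has gained $1/(N\varrho\beta)$. Each revision of either kind then costs about $(N\varrho)^{-3}$. Problem (3.2) selects the best pace $\varrho_t=e^{-rt/3}\rho_t$. The theorem says that, to leading order, no other use of the revisions does better, including the use of rates strictly between $bM$ and $M$.

## 4 Finitely many raises and the regime switching approximation

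Let $T_z$ be the hitting time of $z$, and let $q(z)=\mathbb E^*[e^{-rT_z};\,T_z<\tau]$.

**Theorem 4.1 (Loss with $N$ raises).** *Under (2.1),*
$$\lim_{N\to\infty}N^2\big(V(x_0,c_0)-V^\uparrow_N(x_0,c_0)\big)=\Lambda^\uparrow:=\frac1{12\sigma^2}\Big(\int_{x_0}^\infty\big(q\,\ell\,k'\big)^{1/3}dz\Big)^3 .$$
*We have $\Lambda^\uparrow>0$ if and only if $m_1>x_0\vee m_0$. For $c_0=0$, this holds for every $x_0<\max\mathscr X$. If $b=1$, then $\Lambda=\Lambda^\uparrow$.*

Jumps of $k$ do not contribute to the constant, since one raise reproduces a jump exactly.

Now take a grid $\bar c=s_0>s_1>\dots>s_n=0$. Let $v_0=g$, and let $v_i\in W^2_{p,\rm loc}$ be bounded solutions of
$$\min\{-\mathcal Lv_i-s_i\mathcal Tv_i,\ v_i-v_{i-1}\}=0,\qquad v_i(0)=0,\qquad i=1,\dots,n.$$
For the equidistant grid, this is the system used in [14] for both the existence proof and the computations.

**Theorem 4.2 (Exact order of the approximation).** *Assume (2.1).*

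1. *Let $c_0=0$ and $0<x_0<\max\mathscr X$. For every sequence of grids,*
$$\liminf_{n\to\infty}n^2\big(V(x_0,0)-v_n(x_0)\big)\ge\Lambda^\uparrow>0 .$$
2. *For the equidistant grid, $0\le V(x,s_i)-v_i(x)\le Kn^{-2}$ with $K$ independent of $x$, $i$ and $n$.*

The proofs of both theorems are completed in Appendix E.

## 5 Concluding remarks

We compare our results with the closest earlier work.

1. **Finitely many rates.** The papers [1, 2] report numerically that one well-chosen increase recovers most of the ratcheting value. Theorem 4.1 identifies the leading term of what is still lost after $N$ increases in the Brownian model, for ratcheting and drawdown alike.
2. **The construction of [14].** Its equidistant scheme already has the best possible order. The lower bound of Theorem 4.1 applies even when the levels are chosen along the path.
3. **Budgets and costs.** In [7, 8, 10] each intervention has a price. Here the number of interventions is bounded on every path, and this leads to problem (3.2).

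We have closed forms for $\Lambda$ only when $c_0=\bar c$ or $b=1$. We do not treat the no-ceiling model.

## Appendix A. Estimates for the value function

The letter $K$ denotes positive constants that may change from line to line. In this appendix, constants and error terms do not depend on $(x_0,c_0)$. We write $\nu=dk$.

**Lemma A.1.** *For every $c$:*

*(i) $\mathcal LV(\cdot,c)+\mathfrak M(\cdot,c)\,\mathcal TV(\cdot,c)=0$ a.e.*

*(ii) $V_{xx}(\mathscr Y(c),c)<0$, and $V_x(x,c)<1$ for $x>\mathscr Y(c)$.*

*Proof.* Let $U=V(\cdot,c)$.

(i) For each rational $z$, we have $U=V(\cdot,\mathfrak M(z,c))$ on $[z,\infty)$, so $\mathcal LU+\mathfrak M(z,c)\mathcal TU\le0$ a.e. there. Letting $z\uparrow x$ gives "$\le$" at almost every $x$.

Conversely, let $U'$ be differentiable at $x$, and put $s=\mathfrak M(x,c)$. The function $U-V(\cdot,s)\ge0$ vanishes at $x$ together with its derivative. Hence $U''(x)\ge V_{xx}(x-,s)$, and the equation for $V(\cdot,s)$ gives "$\ge$".

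(ii) By (i), $p=U'-1$ solves $\frac12\sigma^2p'=rU-\mu+\vartheta p$ with a bounded function $\vartheta$. Let $x\ge\mathscr Y(c)$ with $p(x)=0$. If $rU(x)\ge\mu$, then $rU>\mu$ just to the right of $x$, and so $p>0$ there, which is impossible. Hence $p'(x)<0$. Then $p>0$ just to the left of $x$, which forces $x=\mathscr Y(c)$. ∎

For $c<c'$, the difference $u=V(\cdot,c)-V(\cdot,c')\ge0$ therefore satisfies
$$\mathcal Lu-\mathfrak M(\cdot,c)\,h\,u'=\big(\mathfrak M(\cdot,c')-\mathfrak M(\cdot,c)\big)\,\mathcal TV(\cdot,c'). \tag{A.1}$$
Here $h\in[b,1]$ equals $b$ below both $\mathscr Y(c)$ and $\mathscr Y(c')$, and equals $1$ above both. Below $\mathscr X(c)\wedge\mathscr X(c')$, both $u$ and the right side are $O(c'-c)$. The mean value theorem and Gronwall's lemma then give
$$|u'|\le K(c'-c)\quad\text{on }(0,\mathscr X(c)\wedge\mathscr X(c')). \tag{A.2}$$
Near the graph of $\mathscr Y$, the equation makes $V_{xx}$ jointly continuous. Hence $\mathscr Y$ is Lipschitz, by Lemma A.1(ii) and (A.2).

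Lemma A.1(ii), compactness and the concavity of $g$ give $\ell\ge1/K$ on $[m_0,\infty)$. Also $V_x(z,c)=1-\ell(z)$ for $c_0\le c\le k(z)$, and $V_x$ is uniformly continuous. We can therefore fix $\delta\in(0,\min\mathscr Y/3)$ such that
$$\mathscr Y(c)\le z-3\delta\quad\text{whenever } z\ge m_0,\ \ c_0\le c\le (k(z)+\delta)\wedge\bar c. \tag{A.3}$$

**Lemma A.2 (Cost of a raise).**

*(i) If $c<c'$ and $0<x\le z$, then*
$$V(x,c)-V(x,c')\ge K^{-1}(x\wedge1)\,[V(z,c)-V(z,c')].$$

*(ii) Uniformly over $0<z<z'$ and $x\ge z'-d$ with $x>0$, as $d\to0$,*
$$V(x,k(z))-V(x,k(z'))=\frac{1+o(1)}{\sigma^2}\int_{(z,z']}(\zeta-x)_+^2\,\ell(\zeta)\,\nu(d\zeta).$$

*(iii) Given $\eta>0$, for all small $\varepsilon$, all $x\ge\delta$ and all $c_0\le c<c'$,*
$$V(x,c)-V(x,c')\ge\frac{1-\eta}{\sigma^2}\int_{\{c<k\le c'\}}\big((\zeta-x)_+\wedge\varepsilon\big)^2\,\ell k'\,d\zeta .$$

*Proof.* (i) Put $y=\mathscr Y(c')$. On $(y,\infty)$ the right side of (A.1) is non-negative, and $u$ vanishes for large $x$. By the maximum principle, $u$ is non-increasing there.

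On $(0,z\wedge y)$ the right side is non-positive. So $u$ dominates the solution of the homogeneous equation with the same boundary values, and that solution is at least $x\,u(z\wedge y)/K$. The two facts give (i).

(ii) Both sides vanish if $x\ge z'$ or $z'<m_0$. Otherwise apply (A.1) with $c=k(z)$ and $c'=k(z')$. We have $u(z')=u'(z')=0$. At $y\in(x,z')$, the right side equals $(1+o(1))\,\ell(z')\,(k(z')-k(z\vee y))$. Variation of constants gives
$$u(x)=(1+o(1))\frac{2\ell(z')}{\sigma^2}\int_x^{z'}(y-x)\,\nu((z\vee y,z'])\,dy .$$
Fubini's theorem and the continuity of $\ell$ finish the proof.

(iii) The domain of integration is an interval. Fix $d$ so that the relative error in (ii) is at most $\eta$. By monotonicity in $c$ and additivity, it suffices to bound $u=V(\cdot,k(z))-V(\cdot,k(z'))$ from below by the integral over $(z,z')$ when $z'-z\le d/2$.

If $x\ge z'-d$, use (ii). Otherwise (i) and (ii) give
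$$u(x)\ge\frac{u(z'-d)}K\ge\frac{(1-\eta)d^2}{4K\sigma^2}\int_z^{z'}\ell k'\,d\zeta,$$
which suffices when $\varepsilon^2\le d^2/(4K)$. ∎

**Lemma A.3.**

*(i) $k(z')-k(z)\ge(z'-z)/K$ for $m_0\le z<z'<m_1$.*

*(ii) $\mathscr X(0)<\max\mathscr X$.*

*Proof.* (i) Let $s=k(z)$ and $s'=k(z')$. Since $\mathfrak M(z,s)=s$, we have $\mathscr X(s)\ge z$. Also $\mathscr X\le z$ at $c_0$ and on $[c_0,s)$. By continuity $\mathscr X(s)=z$. Likewise $\mathscr X(s')=z'$, so $s<s'$.

Put $h_s=b+(1-b)1_{\{x\ge\mathscr Y(s)\}}$. Let $\psi_s$ solve $\mathcal L\psi=sh_s\psi'$ with $\psi(0)=0$ and $\psi'(0)=1$, and set
$$\varphi_s(x)=\psi_s(x)\exp\Big(\frac2{\sigma^2}\int_0^x(\mu-sh_s)\,dy\Big).$$
Consider $u=(V(\cdot,s)-V(\cdot,s'))/(s'-s)$ as $z'\downarrow z$, so that $s'\downarrow s$. By (A.1) on $(z,z')$, both $u(z)$ and $u'(z)$ tend to $0$. On $(0,z)$ we have $\mathcal Lu-shu'=\mathcal TV(\cdot,s')$, where $u'$ is bounded and $h\to h_s$ a.e. Multiplying by $\varphi_s$ and integrating by parts gives, in the limit,
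$$\int_0^z\varphi_s\,\mathcal TV(\cdot,s)\,dx=0 .$$

Now subtract this identity for two points $z<z'\le z+\delta$. On $(0,z)$ the integrands differ by at most $K(s'-s)$, by (A.2) and because $\mathscr Y$ is Lipschitz. On $(z,z')$ the integrand for $s'$ is at least $1/K$, by (A.3) and Lemma A.1(ii). Hence $z'-z\le K(s'-s)$. Adding over short intervals proves (i).

(ii) Suppose that $z=\mathscr X(0)=\max\mathscr X$, and let $U=V(\cdot,0)$. Then $\mathcal LU=0$ on $(0,z)$. Each $u_c=U-V(\cdot,c)$ satisfies $u_c(0)=u_c(z)=u_c'(z)=0$. Also $\mathcal Lu_c\ge c\,\mathcal TV(\cdot,c)$ on $(0,z)$, with equality for $c=\bar c$.

With $\varphi=e^{2\mu x/\sigma^2}U$, integration by parts gives $\int_0^z\varphi\,\mathcal Lu_c\,dx=0$. Taking $c=\bar c$ and $c\downarrow0$, we obtain $\int_0^z\varphi\,(\mathcal TU-\mathcal Tg)\,dx\le0$.

However, $\mathcal TU-\mathcal Tg\ge-h_{\bar c}\,u_{\bar c}'$, so this integral is at least $\int_0^zu_{\bar c}\,d(\varphi h_{\bar c})$. The latter is positive, because $u_{\bar c}>0$ on $(0,z)$ and $\varphi h_{\bar c}$ is strictly increasing. This is a contradiction. ∎

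## Appendix B. The loss of a plan and proof of Proposition 2.3

For a plan, write $C=(b+(1-b)\pi)M$ with $\pi\in[0,1]$, and put
$$\xi=X-\mathscr Y(M),\qquad Z=(1-\pi)\xi^++\pi\xi^- .$$
Let $L^N$ be the local time of $\xi$ at zero. Define the non-negative processes
$$A=M\,\mathcal TV(X,M)-C\,(1-V_x(X,M)),\qquad B=(\mathfrak M(X,M)-M)\,\mathcal TV(X,M),$$
$$\mathcal E_t=\int_0^te^{-ru}(A_u+B_u)\,du+\sum_{0\le u\le t}e^{-ru}\,[V(X_u,M_{u-})-V(X_u,M_u)] .$$
By Itô's formula and Lemma A.1(i), every stopping time $S\le\tau$ satisfies
$$V(x_0,c_0)=\mathbb E\Big[\int_0^Se^{-rt}C_t\,dt+e^{-rS}V(X_S,M_S)+\mathcal E_S\Big]. \tag{B.1}$$
So the plan loses exactly $\mathbb E\,\mathcal E_\tau$. Moreover,
$$A=(1+o(1))\,a(M)Z\ \text{ uniformly as }\xi\to0,\qquad B\ge\ell(X)\,(k(X)-M)^+ . \tag{B.2}$$
The inequality for $B$ is an equality when $M$ is a value of $k$.

We now consider sequences of plans indexed by $N$, on a fixed interval $[0,T]$. The path functionals $M^*$, $C^*$, $L$, $G$ and $\Gamma$ are evaluated along the plan's own surplus. We write "$Y\ge Y'-o_P(1)$ on $E$" if $\mathbb P(E,\,Y<Y'-\eta)\to0$ for every $\eta>0$.

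The drifts are bounded. So the laws of $X$ on $[0,T]$ have densities bounded in $L^2$ with respect to the law of $x_0+\sigma W$. Consequently:

**(U)** Path events of small Wiener measure have small probability, uniformly over all plans.

A *block* is a deterministic interval $[s,t]\subset(0,T]$, and $\Delta$ denotes an increment over it. The block is *good* if $t<\tau$ and $X$ oscillates by less than $\delta$ on it. A good block is *quiet* if $\Delta M^*=0$, and *active* otherwise.

**Lemma B.1.** *Suppose that $\mathbb E\,\mathcal E_{T\wedge\tau}\to0$.*

*(i) For $0<t\le T$, $M_t-M_t^*=o_P(1)$ on $\{t<\tau\}$. The time spent in $\{|\xi|\le K/N\}$ before $T\wedge\tau$ is $o_P(1)$.*

*(ii) Let $\tilde{\mathbb P}_N$ be the Girsanov transform of $\mathbb P$ that changes the drift to $\mu-C^*$ on $[0,T\wedge\tau]$. Then $\tilde{\mathbb P}_N-\mathbb P\to0$ in total variation.*

*(iii) On a quiet block, $\sup|M-M^*|=o_P(1)$ and $\Delta L^N=\Delta L+o_P(1)$. On an active block, $\Delta L=0$, and $\xi\ge2\delta$ throughout, except on an event of vanishing probability. If $M_0\to M_0^*$, the same holds for blocks with $s=0$.*

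*Proof.* (i) If $M_t>M_t^*+\eta$, then Lemma A.2(i) with $z=\bar X_t$ gives
$$\mathcal E_t\ge K^{-1}e^{-rt}\big(1\wedge\min_{[0,t]}X\big)\,[V(\bar X_t,c_0)-V(\bar X_t,M_t^*+\eta)].$$
If $M_t<M_t^*-\eta$, then (B.2) gives
$$\mathcal E_t\ge K^{-1}e^{-rt}\int_0^t(k(X_u)-M_t^*+\eta)^+\,du .$$
Both right sides are path functionals that do not depend on $N$. The first is positive by the definition of $k$. The second is a.s. positive, because $\bar X_t$ is a.s. a continuity point of $k$. By (U), both events have vanishing probability. The second claim follows, since $X_t\ne\mathscr Y(M^*_t)$ for a.e. $t$.

(ii) The process $A$ is $|1-V_x|$ times the distance from $C$ to the bang-bang rate for $(X,M)$. So (i), (U) and Lemma A.1(ii) give $\mathbb E\int_0^{T\wedge\tau}|C-C^*|^2dt\to0$. This expectation is $2\sigma^2$ times a relative entropy, and Pinsker's inequality applies.

(iii) On an active block, $\bar X_t\ge m_0$ is attained inside the block. The claims then follow from (i) and (A.3).

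On a quiet block, (i) and monotonicity give $\sup|M-M^*|=o_P(1)$. Compare Tanaka's formulas for $|\xi|$ and $|X-\mathscr Y(M_s^*)|$. By (U), their end values and their stochastic integrals differ by $o_P(1)$. The jumps of $|\xi|$ add up to at most $K\Delta M=o_P(1)$. Hence $\Delta L^N-\Delta L=o_P(1)$. ∎

*Proof of Proposition 2.3.* Let $C$ be admissible with historical maximum $M$, and put $M^j_t=M_{\lfloor jt\rfloor/j}$. Identity (B.1) holds for $(C,M^j)$, since its derivation does not use the constraint $C\le M$. As $j\to\infty$, the corresponding $A^j$ converges boundedly a.e. to $A\ge0$. The other terms of $\mathcal E$ are non-negative.

If $C$ is optimal, it follows that $A=0$ a.e. and that the other terms tend to zero in $L^1$. The proof of Lemma B.1(i) uses only those other terms. Hence $M=M^*$, and so $C=C^*$, a.e. before ruin.

With positive probability, $X$ exceeds $m_1$ and then hits $y_0$ before ruin. In every interval starting at that hitting time, $X$ spends positive time on both sides of $y_0$. So $C$ takes both values $\bar c$ and $b\bar c$ in every such interval, which contradicts right-continuity. ∎

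## Appendix C. Proof of the lower bounds

We treat $V_N$ and $V_N^\uparrow$ together. For $V_N^\uparrow$, count only raises and delete the $dL$ term from (3.1). Appendix E shows that (3.2) then equals $\Lambda^\uparrow$.

We use the following result [13, Theorem 6.2].

**Quantization theorem.** *Let $P$ be a finite, compactly supported measure on $\mathbb R$ whose absolutely continuous part has density $F$. Then*
$$\lim_{n\to\infty}n^2\inf_{|\mathcal P|\le n}\int\operatorname{dist}(\zeta,\mathcal P)^2\,P(d\zeta)=\frac1{12}\Big(\int F^{1/3}d\zeta\Big)^3 .$$

We first prove (3.3). Tanaka's formula gives $\|L_{t\wedge\tau}\|_p\le K_p(1+t)$, so $\Gamma_\infty$ has moments of all orders. The left inequality in (3.3) is Hölder's. For the right one, take $\rho^0_t$ proportional to $\mathbb P^*(\Gamma_\infty>u)^{1/3}$, evaluated at $u=\Gamma_t$. (If $\Gamma\equiv0$, take $\rho^0=1$.) This $\rho^0$ is feasible and has finite cost. If $b<1$, then $\alpha(\bar c)>0$, and the full clock is positive on the event used in the proof of Proposition 2.3. Hence $\Lambda>0$.

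Now take plans with at most $N$ revisions such that $N^2\,\mathbb E\,\mathcal E_\tau$ is bounded. Let $Nn_t$ be the number of revisions in $(0,t]$.

**Lemma C.1.** *For each $\lambda>0$, uniformly over $0\le s<t\le T\wedge\tau$,*
$$N^2(\mathcal E_t-\mathcal E_s)+2\lambda^3(n_t-n_s)\ge3\lambda^2(\Gamma_t-\Gamma_s)-o_P(1).$$

*Proof.* It suffices to show that, on a good block $[s,t]$ and for every $\lambda>0$,
$$N^2e^{rt}\Delta\mathcal E+2\lambda^3\Delta n\ge3\lambda^2\Delta G-o_P(1). \tag{C.1}$$
Indeed, replace $\lambda$ by $\lambda e^{rt/3}$, divide by $e^{rt}$, and add over a fine partition of $[0,T]$. By (U), with high probability all blocks before ruin are good, and the omitted end blocks carry little of $\Gamma$.

*Quiet blocks.* Here $\Delta G=\alpha\,\Delta L$ with $\alpha=\alpha(M_s^*)$. For $V_N^\uparrow$, or if $\alpha=0$, there is nothing to prove. By (U), we may assume that $\alpha$ is bounded away from zero.

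Put $\varepsilon=\lambda/(2N\alpha)$. Let $p(y)=\varepsilon^2y-y^3/3$ on $[0,\varepsilon]$, and let $p=\frac23\varepsilon^3$ beyond $\varepsilon$. Consider
$$\phi=(1-\pi)\,p(\xi^+)+\pi\,p(\xi^-)\in[0,\tfrac23\varepsilon^3].$$
Between revisions, the Itô–Tanaka formula gives
$$d\phi=\chi\,dX+\tfrac12\varepsilon^2\,dL^N-\sigma^2Z\,1_{\{|\xi|<\varepsilon\}}\,du,\qquad|\chi|\le\varepsilon^21_{\{|\xi|<\varepsilon\}} .$$
By Lemma B.1(i), $\int\chi\,dX=o_P(N^{-2})$. A revision changes $\phi$ by at most $\frac23\varepsilon^3$. Therefore
$$\sigma^2\int_s^tZ\,1_{\{|\xi|<\varepsilon\}}\,du\ge\tfrac12\varepsilon^2\Delta L-\tfrac23\varepsilon^3N\Delta n-o_P(N^{-2}).$$
Multiplying by $N^2a(M_s^*)/\sigma^2=24N^2\alpha^3$ and using (B.2) gives (C.1).

*Active blocks.* Here $\Delta G=\int_{\bar X_s}^{\bar X_t}\beta\,dz$. Fix $R>0$, put $\varepsilon=R/N$, and define
$$\Psi(x,c)=\frac1{\sigma^2}\int_{\{k>c\}}\big((x-\zeta)_+\wedge\varepsilon\big)^2\ell k'\,d\zeta,\qquad Q(x,c)=\int_{x-\varepsilon}^x1_{\{k>c\}}\,\ell k'\,d\zeta .$$
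The function $\Psi_x$ is absolutely continuous in $x$, with $0\le\Psi_x\le K\varepsilon Q$ and $\frac12\sigma^2\Psi_{xx}\le Q$. Also $\sup Q\to0$, and $Q(X,M)\le(1+o(1))B$ by (B.2).

Since $N^2\int_s^tB\,du$ is tight, we get $\int_s^t\Psi_x^2\,du=o_P(N^{-4})$, and hence $\int_s^t\Psi_x\,dX=o_P(N^{-2})$. Moreover,
$$\Psi(X_s,M_s)\le K\varepsilon^2(M_s^*-M_s)^+=o_P(N^{-2}).$$
Itô's formula and $\Psi\ge0$ now yield
$$\int_s^tB\,du\ge\sum_{s<u\le t}[\Psi(X_u,M_{u-})-\Psi(X_u,M_u)]-o_P(N^{-2}).$$

Let $\mathcal P$ be the set of surplus levels at which raises occur in the block. Adding the costs from Lemma A.2(iii), we obtain
$$e^{rt}\Delta\mathcal E\ge\frac{1-\eta}{\sigma^2}\int_{\{M_s<k\le M_t\}}\big(\operatorname{dist}(\zeta,\mathcal P)\wedge\varepsilon\big)^2\,\ell k'\,d\zeta-o_P(N^{-2}).$$
By Lemma B.1(i), the domain may be replaced by $(\bar X_s,\bar X_t)$. The truncation at $\varepsilon$ can be dropped if we add to $\mathcal P$ a grid of mesh $\varepsilon$ covering $[0,m_1]$. The enlarged set has at most $N(\Delta n+m_1/R)+2$ points.

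Apply the quantization theorem to the finitely many intervals with endpoints in a fixed fine grid. This gives
$$N^2e^{rt}\Delta\mathcal E\ge\frac{(1-\eta)(\Delta G)^3}{(\Delta n+m_1/R)^2}-o_P(1).$$
Since $y^3/m^2+2\lambda^3m\ge3\lambda^2y$ for $y\ge0$ and $m>0$, and since $\eta$ and $R$ are arbitrary, (C.1) follows. ∎

We now build a feasible $\rho$ from the plan, by repeating its spending with a short delay. Fix $w,\eta>0$ and an integer $I$. Let $\theta_i=\inf\{t:\Gamma_t\ge iw\}$ and
$$\kappa_i=(n_{\theta_i}-n_{\theta_{i-1}})\,1_{\{\theta_i\le T\}},\qquad i=1,\dots,I.$$
Then $\sum\kappa_i\le1$. Apply Lemma C.1 on $(\theta_{i-1},\theta_i]$ with $\lambda=w/(\kappa_i+\eta/I)$. This is allowed because $\lambda$ ranges over a compact set, which we may replace by a finite net. Together with Lemma B.1(ii), we obtain
$$N^2\,\mathbb E\,\mathcal E_\tau\ge\Sigma_N-o(1),\qquad \Sigma_N:=\tilde{\mathbb E}_N\sum_{i=1}^I\frac{w^3\,1_{\{\theta_i\le T\}}}{(\kappa_i+\eta/I)^2}.$$

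Under $\tilde{\mathbb P}_N$, the path stopped at $T\wedge\tau$ has the same law as under $\mathbb P^*$. Let $\bar\kappa_i$ be the conditional expectation of $\kappa_i$ given this path. By uniqueness in law, the conditional law of the path given $\mathcal F_{\theta_i}$ depends only on the path up to $\theta_i$. So $\bar\kappa_i$ depends only on the path up to $\theta_i$ as well. Hence
$$\rho=\frac1{1+2\eta}\Big(\sum_{i=1}^I\frac{\bar\kappa_i+\eta/I}{w}\,1_{\{\theta_i\le T\}}\,1_{(\theta_i,\theta_{i+1}]}+\eta\rho^0\Big)$$
is feasible in (3.2). By Jensen's inequality,
$$\frac{\Lambda}{(1+2\eta)^2}\le\Sigma_N+\frac1{\eta^2}\,\mathbb E^*\!\int_{[0,\theta_1]\cup(\theta_I\wedge T,\infty)}(\rho^0)^{-2}\,d\Gamma .$$
The last term is arbitrarily small if we first take $w$ small and then $I$ and $T$ large. Letting $\eta\to0$ proves that $\liminf N^2(V-V_N)\ge\Lambda$. ∎

## Appendix D. Proof of the upper bounds

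A *band plan* is specified by a half-width $\varepsilon\le\delta$ and by increasing thresholds that start at $x_0$ and have gaps at most $\delta$.

- When $X$ first reaches a threshold, $M$ is set to $k(\bar z)$, where $\bar z$ lies between this threshold and the next.
- The regime $\pi\in\{0,1\}$ starts at $1_{\{\xi\ge0\}}$. It *switches* to $1$ when $\xi\ge\varepsilon$, and to $0$ when $\xi\le-\varepsilon$.

Thus $Z\le\varepsilon$. By (A.3), $\xi\ge2\delta$ just before and just after every raise.

**Step 1: a uniform bound.** Take $\varepsilon=R/n$ and gaps $\max\mathscr X/n$, and let $\bar z$ be the next threshold. Then $B=0$. There are at most $n$ raises, and by Lemma A.2(ii) they cost at most $K/n^2$ in total.

Apply Itô's formula to $e^{-rt}F(\xi_t)$, where $F''=1_{[-\varepsilon,\varepsilon]}$ and $F=0$ on $[\varepsilon,\infty)$. Raises do not affect this process, and we get
$$\mathbb E\int_0^\tau e^{-rt}1_{\{|\xi|\le\varepsilon\}}\,dt\le K\varepsilon.$$
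Since $A\le K\varepsilon1_{\{|\xi|\le\varepsilon\}}$, it follows that $\mathbb E\,\mathcal E_\tau\le K(1+R^2)/n^2$.

Let $S$ be the time at which the $n$-th passage from a downward switch to the next upward switch is completed. At most $3n+1$ revisions occur up to $S$. Let $\vartheta>0$ solve $\frac12\sigma^2\vartheta^2+\mu\vartheta=r$. Then $e^{-rt+\vartheta X_t}$ is a supermartingale, and $X$ rises by $2\varepsilon$ in each passage. Hence $\mathbb E[e^{-rS};S<\tau]\le e^{-2\vartheta R}$. Fix $R$ so that this is at most $1/8$.

Define plans recursively along powers of two, starting with a constant rate for small budgets. With budget $8n$, follow the band plan until $S$, and then start the plan with budget $4n$. These plans depend measurably on the initial state. By (B.1), their worst-case losses $e_N$ satisfy
$$e_{8n}\le K/n^2+e_{4n}/8 .$$
So $N^2e_N$ is bounded, and $V-V_N\le K_0N^{-2}$ for all $N$ and all initial states.

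**Step 2: the plan.** Fix $\eta\in(0,1)$, and fix $T$ with $e^{-rT}\le\eta^3$. Take a nearly optimal $\rho$ in (3.2), and put $\varrho_t=e^{-rt/3}\rho_t$. Make three approximations, in this order.

1. Truncate $\varrho$ to $[1/R,R]$, with a new large constant $R$.
2. Approximate it in $L^1(\mathbb P^*\times dG)$ by an adapted process with values in $[1/R,R]$ that is constant on the intervals of a deterministic partition of $[0,T]$.
3. For a small $\iota>0$, put $\tilde\alpha=\alpha+\iota$. Choose a continuous $\tilde\beta\ge\iota$ that equals $\iota$ beyond $m_1+1$ and is close to $\beta+\iota$ in $L^3$.

Let $\tilde G$ be the clock $G$ built from $\tilde\alpha$ and $\tilde\beta$. These choices can be made so that
$$\mathbb E^*\!\int_0^{T\wedge\tau}\!e^{-rt}\varrho^{-2}d\tilde G\le\Lambda+\eta,\qquad \mathbb P^*\Big(\int_0^{T\wedge\tau}\!\varrho\,d\tilde G\ge1+\eta\Big)\le\eta^3,\qquad \frac{R^2}{\iota^2}\int(\beta^3-\tilde\beta^3)^+dz\le\eta. \tag{D.1}$$
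Let $\nu_s$ be the singular part of $\nu$. The quantization theorem provides sets $\mathcal P_N$ of at most $\eta N$ points with $\int\operatorname{dist}(\zeta,\mathcal P_N)^2\,d\nu_s=o(N^{-2})$.

Use the band plan with
$$\varepsilon_t=\frac1{2N\varrho_t\,\tilde\alpha(M_t)},\qquad z_0=x_0,\qquad z_{j+1}=z_j+\frac1{N\varrho_{T_{z_j}}\tilde\beta(z_j)} .$$
Its thresholds are the *main thresholds* $z_j$ together with the points of $\mathcal P_N$ above $x_0$. Call this set $\mathcal P$. At each threshold the next one is already known, and we take $\bar z$ to be their midpoint.

Let $N\tilde n_t$ count the switches and the main thresholds in $(0,t]$, and put
$$S=T\wedge\tau\wedge\inf\{t:\tilde n_t\ge1+2\eta\}.$$
At time $S$, pass to the plan of Step 1 with budget $\lfloor\eta N\rfloor$. For large $N$, the combined plan has at most $(1+5\eta)N$ revisions.

**Step 3: the cost of each revision.** With the current midpoint $\bar z$, put
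$$\Phi=\frac{a(M)Z^3}{3\sigma^2}+\frac1{\sigma^2}\int_{(\bar z,\infty)}(X-\zeta)_+^2\,\ell\,d\nu .$$
Both $Z$ and $(X-\bar z)_+$ are $O(1/N)$. By (B.2), the drift of $e^{-rt}\Phi$ is therefore $(1+o(1))e^{-rt}(A+B)$. So, up to a factor $1+o(1)$, the loss $\mathbb E\,\mathcal E_S$ is at most the expected discounted sum of the downward jumps of $\Phi$, the costs of the raises, and $\Phi_S$.

A switch contributes $a(M)\varepsilon^3/(3\sigma^2)\le(N\varrho)^{-3}$. Switches at partition times, and the first term of $\Phi_S$, contribute $O(N^{-3})$ in total.

By Lemma A.2(ii), all remaining terms together are at most
$$\frac{1+o(1)}{\sigma^2}\sum_{j:\,T_{z_j}\le S}e^{-rT_{z_j}}\int_{(z_j,z_{j+1}]}\operatorname{dist}(\zeta,\mathcal P)^2\,\ell\,d\nu .$$
The singular part contributes $o(N^{-2})$. For the absolutely continuous part, write
$$\ell k'/\sigma^2=12\beta^3\le12\tilde\beta^3+12(\beta^3-\tilde\beta^3)^+.$$
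The first term contributes at most $(1+o(1))(N\varrho)^{-3}$ per main threshold. By (D.1), the second contributes at most $3\eta/N^2$ in total. Hence
$$N^2\,\mathbb E\,\mathcal E_S\le\mathbb E\int_0^Se^{-rt}\varrho_t^{-3}\,d\tilde n_t+3\eta+o(1). \tag{D.2}$$

**Step 4: the number of revisions.** Run the band plan up to $T\wedge\tau$, ignoring $S$. Since $A=O(1/N)$, Step 3 shows that $\mathbb E\,\mathcal E_{T\wedge\tau}\to0$. Also $M_0\to M_0^*$, so Lemma B.1 applies. We claim that
$$\sup_{t\le T\wedge\tau}\Big|\tilde n_t-\int_0^t\varrho\,d\tilde G\Big|=o_P(1). \tag{D.3}$$

The main thresholds give a Riemann sum for $\int\varrho\,\tilde\beta(\bar X)\,d\bar X$. For the switches, use short blocks on which $\varrho$ is constant. With high probability, no switch occurs on an active block or on the block containing $\tau$.

Between switches, Tanaka's formula gives $dZ=\pm1_{\{Z>0\}}dX+\frac12dL^N$. At a switch, $Z$ drops by $\varepsilon$. By Lemma B.1, on a quiet block these drops add up to $\frac12\Delta L+o_P(1)$. So the number of switches there, divided by $N$, is $\varrho\,\tilde\alpha(M^*)\Delta L+o_P(1)$. Monotonicity in $t$ and (U) now give (D.3).

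The integral in (D.2) is bounded, by the definition of $S$. So (D.1), (D.3) and Lemma B.1(ii) yield
$$\limsup N^2\,\mathbb E\,\mathcal E_S\le\Lambda+4\eta,\qquad\limsup\mathbb P(S<T\wedge\tau)\le\eta^3 .$$
The loss after $S$ is at most $K_0\lfloor\eta N\rfloor^{-2}(2\eta^3+o(1))$. Therefore
$$\limsup N^2(V-V_N)\le(1+5\eta)^2(\Lambda+4\eta+2K_0\eta).$$
Letting $\eta\to0$ completes the proof of Theorem 3.2.

For $V_N^\uparrow$, take $\varepsilon=N^{-3}$, delete the $dL$ term from $\tilde G$, and do not count switches. Then $A=O(N^{-3})$ is negligible, and the rest of the argument is unchanged. ∎

## Appendix E. Proofs of Theorems 3.1, 4.1 and 4.2

We evaluate (3.2) in the two cases where the clock has only one part.

- For $V_N^\uparrow$, let $\vartheta_z=T_z$ and $f(z)=\beta(z)$, for $z>x_0$.
- For $c_0=\bar c$, let $\vartheta_z=\inf\{t:L_t>z\}$ and $f(z)=\alpha(\bar c)$, for $z>0$.

Put $w_z=e^{-r\vartheta_z}1_{\{\vartheta_z<\tau\}}$ and $q(z)=\mathbb E^*w_z$. In terms of $\varrho_t=e^{-rt/3}\rho_t$, we must minimize
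$$\int f\,\mathbb E^*[w_z\varrho_{\vartheta_z}^{-2}]\,dz\qquad\text{subject to}\qquad\int f\varrho_{\vartheta_z}1_{\{\vartheta_z<\tau\}}\,dz\le1 .$$

In both cases the Markov state at time $\vartheta_z$ is deterministic. So $w_z/q(z)$ is a martingale in $z$. Fix $z_1$, let $\mathbb Q=(w_{z_1}/q(z_1))\,\mathbb P^*$, and put $\bar\varrho(z)=\mathbb E^{\mathbb Q}\varrho_{\vartheta_z}$ for $z\le z_1$. Then $\int^{z_1}f\bar\varrho\,dz\le1$. By the inequalities of Jensen and Hölder, the cost is at least
$$\int^{z_1}fq\,\bar\varrho^{-2}dz\ge\Big(\int^{z_1}fq^{1/3}dz\Big)^3 .$$
Let $z_1\to\infty$. The resulting bound $(\int fq^{1/3}dz)^3$ is attained by taking $\varrho_{\vartheta_z}$ proportional to $q(z)^{1/3}$.

*Proof of Theorem 3.1.* By the Itô–Tanaka formula, $e^{-rt+DL_t/2}H(X_t)$ is a bounded martingale up to $\vartheta_z\wedge\tau$. Hence $q(z)=H(x_0)e^{-Dz/2}$, and
$$\Lambda=H(x_0)\,\big(6\alpha(\bar c)/D\big)^3.$$
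Substituting $a(\bar c)=(1-b)\bar c\gamma$ gives the stated constant. ∎

*Proof of Theorem 4.1.* The limit follows from Appendices C and D and the evaluation above. By Lemma A.3(i), $k'\ge1/K$ a.e. on $(m_0,m_1)$, while $k'=0$ a.e. elsewhere. This gives the criterion for positivity, and Lemma A.3(ii) gives the case $c_0=0$. If $b=1$, then $\alpha=0$, so $\Lambda=\Lambda^\uparrow$. ∎

*Proof of Theorem 4.2.* Consider the following plan. At level $M=s_i$, pay $s_i$ where $v_i'\le1$ and $bs_i$ elsewhere. Move to level $s_{i-1}$ as soon as $v_i(X)=v_{i-1}(X)$. The surplus equation has a strong solution by [18]. By Itô's formula, the payoff from $(x,s_i)$ is $v_i(x)$. Hence
$$v_i\le V_n^\uparrow(\cdot,s_i)\le V(\cdot,s_i),$$
and part 1 follows from Theorem 4.1.

For part 2, put $d=\bar c/n$. We may assume that $n$ is large. We show by induction on $i$ that
$$v_i\ge V(\cdot,s_i)-K_1d^2(\bar c-s_i). \tag{E.1}$$
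This is an equality for $i=0$.

For $i\ge1$, put $z=\mathscr X(s_i)$, and apply Appendix A with $c_0=s_i$. By Lemma A.3(i), $s'=\mathfrak M(z+Kd,s_i)\ge s_i+d$. Let $s_j$ be the largest grid point not exceeding $s'$. Then $j<i$ and $s'-s_i\le2(s_j-s_i)$. For $x\ge z$, Lemma A.2(ii) gives
$$V(x,s_i)-V(x,s_j)\le V(x,s_i)-V(x,s')\le K_1d^2(s_j-s_i),$$
with $K_1$ independent of $i$ and $n$. Since $v_i\ge v_j$, the induction hypothesis yields (E.1) on $[z,\infty)$.

On $(0,z)$, the function $V(\cdot,s_i)$ solves $\mathcal Lv+s_i\mathcal Tv=0$, and $v_i$ is a supersolution. The comparison principle extends (E.1) to this interval. ∎
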